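\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\title{On strong convergence to the nearest fixed point of a nonexpansive mapping in uniformly convex spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\def\R{{\mathbb R}}
\def\norm#1{\Vert #1\Vert}
\def\wto{\rightharpoonup}
\def\defpar{\stackrel{\mbox{\tiny def}}{=}}
\newenvironment{myproof}{\par\noindent{\it Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}
\maketitle

\begin{abstract}
We determine the uniformly convex Banach spaces in which hybrid projection methods find the nearest fixed point of every nonexpansive mapping. The shrinking projection method does so if and only if the space has Kalton's property (M). Thus it converges in $\ell_p$, while in $L_p(0,1)$, $p\ne2$, it fails even for a constant mapping. Among smooth spaces, the CQ algorithm works only in Hilbert spaces. If the cuts may be placed freely, the exact condition is Opial's. We also characterize the spaces in which some algorithm using values of the mapping succeeds. They include all the separable ones, but not all $L_p$ spaces.
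\end{abstract}

\section{Introduction}

Throughout, $X$ is a real uniformly convex Banach space and $C$ is a nonempty closed convex subset of $X$. We consider nonexpansive mappings $R:C\to C$, so that
\[
\norm{Rx-Ry}\le\norm{x-y}\qquad(x,y\in C),
\]
for which the set $F=\Fix(R)\defpar\{x\in C: Rx=x\}$ is not empty. This set is closed and convex, hence it contains a unique point $P_Fx_0$ nearest to a given $x_0\in C$.

In a Hilbert space, two hybrid methods converge strongly to $P_Fx_0$. One is the CQ algorithm \cite{NT}, which goes back to \cite{Haugazeau,SS,BC}. The other is the shrinking projection method \cite{TTK}. Chancelier \cite{Chancelier} showed that a single hypothesis, coherence, gives the convergence of both for sequences of mappings.

Both methods use the fact that one value $Rx$ confines $F$ to the set of points which are at least as close to $Rx$ as to $x$. This remains true in $X$, but the set need not be convex, and the known Banach space versions of the methods avoid it. Some treat relatively nonexpansive mappings \cite{MT05}, which form a different class. Others \cite{Xu,MT08} use closed convex hulls of sets of the form $\{z\in C:\norm{z-Rz}\le t\}$, so that each step involves the values of $R$ on the whole of $C$. Halpern's iteration needs one value per step, but in uniformly smooth spaces its limit is given by the sunny nonexpansive retraction onto $F$ \cite{ST}, which in general is not $P_F$. As far as we know, two questions have remained open. Do the hybrid methods themselves converge outside Hilbert spaces? Can $P_Fx_0$ be reached at all from successive values of $R$?

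In Section \ref{secalg} we describe the algorithms and state Theorem \ref{main}, which answers both questions by necessary and sufficient conditions on $X$:
\begin{center}
\begin{tabular}{l|l}
method & finds $P_Fx_0$ for all $C$, $R$, $x_0$ exactly when\\ \hline
CQ algorithm ($X$ smooth) & $X$ is a Hilbert space\\
shrinking projection method & $X$ has Kalton's property (M)\\
the same, with freely placed cuts & $X$ has Opial's property\\
some method using values of $R$ & $X$ has property (S) of Definition \ref{defprop}
\end{tabular}
\end{center}
Every separable space has property (S), and the method is then explicit. Theorem \ref{thseq} treats sequences of mappings. It extends the shrinking projection theorem of \cite{TTK} to spaces with property (M), and shows that coherence is no longer a sufficient hypothesis.

In Section \ref{secex} we apply these results to classical spaces and see that the four classes are distinct. Section \ref{secproof} contains the proofs of the two theorems.

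\section{The CQ algorithm, the shrinking projection method and evaluation methods}
\label{secalg}

For $x,y\in X$ we put
\[
G(x,y)\defpar\{z\in X:\norm{z-y}\le\norm{z-x}\}.
\]
Let $z\in G(x,y)$. The triangle inequality and strict convexity give
\begin{gather}
\norm{x-y}\le2\norm{z-x},\quad\text{with equality only if } z=(x+y)/2,\label{g1}\\
\norm{z_s-y}<\norm{z_s-x}\quad\text{for } z_s=z+s(y-z),\ 0<s\le1,\text{ if } x\ne y.\label{g2}
\end{gather}
In particular $G(x,y)$ is star-shaped about $y$.

A mapping $R:C\to C$ is \emph{quasi nonexpansive} if $\Fix(R)\subset G(x,Rx)$ for all $x\in C$. Its fixed point set is then closed and convex \cite{Dotson}. In a Hilbert space, this condition says that $(R+Id)/2$ is in the ${\cal T}_C$-class of \cite{Chancelier}. Let $(R_n)_{n\ge0}$ be a sequence of such mappings with $F\defpar\bigcap_n\Fix(R_n)\ne\emptyset$, and let $x_0\in C$.

For the CQ algorithm we suppose that $X$ is smooth. We write $J$ for the normalized duality mapping, that is, the derivative of $\frac12\norm{\cdot}^2$.

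\begin{alg}\label{cq}
For $n\ge0$, let $x_{n+1}$ be a point nearest to $x_0$ in $G(x_n,R_nx_n)\cap D_n$, where
\[
D_n\defpar\{z\in C:\langle J(x_n-x_0),z-x_n\rangle\ge0\}.
\]
The orbit stops if there is no such point.
\end{alg}

Since a nonconvex set need not have nearest points, we state the shrinking projection method with tolerances. We fix once and for all an arbitrary sequence $\varepsilon_n>0$ with $\varepsilon_n\to0$.

\begin{alg}\label{shrink}
Put $C_0\defpar C$ and, for $n\ge0$,
\[
\begin{cases}
C_{n+1}\defpar C_n\cap G(x_n,R_nx_n),\\
x_{n+1}\in C_{n+1},\quad\norm{x_{n+1}-x_0}\le\dist(x_0,C_{n+1})+\varepsilon_{n+1}.
\end{cases}
\]
At the first step take $x_1=(x_0+R_0x_0)/2$, which is the nearest point by \eqref{g1}.
\end{alg}

We call an orbit \emph{exact} if each $x_n$ is a nearest point. Following \cite{BC}, $(R_n)$ is \emph{coherent} if $F$ contains the weak cluster points of every bounded sequence $(z_n)$ in $C$ such that $\sum\norm{z_{n+1}-z_n}^2$ and $\sum\norm{z_n-R_nz_n}^2$ are finite.

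\begin{thm}\cite[Theorem 6]{Chancelier}\label{hilbert}
If $X$ is a Hilbert space and $(R_n)$ is coherent, then the orbit of Algorithm \ref{cq} and the exact orbit of Algorithm \ref{shrink} converge strongly to $P_Fx_0$.
\end{thm}

Browder's demiclosedness principle \cite{Browder} holds in every uniformly convex space: if $R$ is nonexpansive, $z_n\wto z$ and $z_n-Rz_n\to0$, then $Rz=z$. Theorem \ref{hilbert} therefore covers a single nonexpansive mapping, the case treated in \cite{NT,TTK}.

By a \emph{problem} we mean a triple $(C,R,x_0)$ with $R:C\to C$ nonexpansive, $F=\Fix(R)\ne\emptyset$ and $x_0\in C$. We then take $R_n=R$. An algorithm \emph{solves} the problem if all its orbits are infinite and converge strongly to $P_Fx_0$. The next algorithm has more freedom than Algorithm \ref{shrink}.

\begin{alg}\label{free}
Put $C_0\defpar C$. For $n\ge0$ choose a test point $y_n\in C$, and let
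\[
\begin{cases}
C_{n+1}\defpar C_n\cap G(y_n,Ry_n),\\
x_{n+1}\in C_{n+1},\quad\norm{x_{n+1}-x_0}\le\dist(x_0,C_{n+1})+\varepsilon_{n+1}.
\end{cases}
\]
\end{alg}

Most generally, an \emph{evaluation method} is any deterministic rule which gives a test point $y_n\in C$ and an output $x_n$ as functions of $C$, $x_0$ and $Ry_0,\dots,Ry_{n-1}$. No limit is put on its memory or on the work done between two evaluations. Here is an example, in which each output takes finitely many evaluations.

\begin{alg}\label{multi}
Let $(v_i)_{i\ge0}$ be a sequence in $C$ and $T\defpar(R+Id)/2$. For $n\ge1$ put $x_n\defpar T^nv_{i_n}$, where $i_n$ is the first index in $\{0,\dots,n\}$ which minimizes
\[
\max\{\norm{v_i-x_0},\ \norm{T^nv_i-x_0}\}.
\]
\end{alg}

We now come to the geometric conditions. Fix a free ultrafilter ${\cal U}$ on the integers, and say that a statement holds for \emph{most} $m$ if it holds on a member of ${\cal U}$. The \emph{type} of a bounded sequence $(z_m)$ is the convex $1$-Lipschitz function
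\[
\tau(x)\defpar\lim_{\cal U}\norm{x-z_m}.
\]
It is called \emph{weakly null} if $z_m\wto0$.

\begin{defn}\label{defprop}
The space $X$ has
\begin{itemize}
\item property (M) \cite{Kalton} if $\tau(x)=\tau(y)$ for every weakly null type $\tau$ and all $x,y$ with $\norm x=\norm y$;
\item Opial's property \cite{Opial} if $\tau(0)<\tau(x)$ for every weakly null type $\tau$ and all $x\ne0$;
\item property (S) if for every $f\in X^*$ there is a separable closed subspace $Y_f$ such that $f(h)=0$ whenever $\dist(h,Y_f)=\norm h$.
\end{itemize}
\end{defn}

By passing to subsequences one sees that the first two definitions agree with the usual ones, stated with upper or lower limits. A separable space has property (S), with $Y_f=X$.

\begin{thm}\label{main}
Let $X$ be uniformly convex.
\begin{itemize}
\item[(a)] Suppose that $X$ is smooth. Algorithm \ref{cq} solves every problem if and only if $X$ is a Hilbert space.
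\item[(b)] Algorithm \ref{shrink} solves every problem if and only if $X$ has property (M).
\item[(c)] There is a rule for the test points with which Algorithm \ref{free} solves every problem if and only if $X$ has Opial's property.
\item[(d)] There is an evaluation method which solves every problem if and only if $X$ has property (S). If $X$ is separable, Algorithm \ref{multi} with $(v_i)$ dense in $C$ is such a method.
\end{itemize}
When the condition in (a), (b) or (c) fails, there is a problem, with $R$ a strict contraction, for which no orbit of the corresponding algorithm converges to the fixed point, even weakly.
\end{thm}

\begin{myproof}
Part (a) follows from Theorem \ref{hilbert} and Proposition \ref{cqfail}. Part (b) follows from Propositions \ref{mconv} and \ref{mfail}, part (c) from Proposition \ref{opial}, and part (d) from Propositions \ref{multiconv} and \ref{propS}. These propositions are proved in Section \ref{secproof}.
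\end{myproof}

\begin{rem}
Property (M) was introduced for the study of $M$-ideals, and was brought into fixed point theory in \cite{GS}. By \cite{KW}, a separable reflexive space with the metric compact approximation property has (M) exactly when its compact operators form an $M$-ideal in its bounded operators. Among such spaces which are uniformly convex, the convergence of the shrinking projection method is therefore equivalent to this $M$-ideal property.
\end{rem}

\begin{rem}
Theorem \ref{main} concerns convergence, not cost. Outside Hilbert spaces the subproblems of Algorithms \ref{cq}--\ref{free} are in general nonconvex, and Algorithm \ref{multi} is an exhaustive search. See also Proposition \ref{slow}.
\end{rem}

We say that $(R_n)$ is \emph{closed} if $F$ contains the cluster points of every relatively compact sequence $(z_n)$ in $C$ with $z_n-R_nz_n\to0$. This holds if $R_n=R$ is continuous. It also holds under the NST-condition (I) used in \cite{TTK}, which gives $z_n-Sz_n\to0$ for each $S$ in a family of nonexpansive mappings whose common fixed point set is $F$.

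\begin{thm}\label{thseq}
\begin{itemize}
\item[(i)] If $X$ has property (M) and $(R_n)$ is a closed sequence of quasi nonexpansive mappings with $F\ne\emptyset$, then every orbit of Algorithm \ref{shrink} converges strongly to $P_Fx_0$.
\item[(ii)] If $X$ is smooth and is not a Hilbert space, then Algorithm \ref{shrink} has a divergent exact orbit for some coherent sequence of nonexpansive mappings with $F\ne\emptyset$.
\end{itemize}
\end{thm}

\begin{myproof}
See Propositions \ref{mconv} and \ref{cohfail}.
\end{myproof}

\section{Some classical spaces}
\label{secex}

Two lemmas will be used both here and in Section \ref{secproof}. The first is the standard asymptotic centre argument \cite{Edelstein}.

\begin{lem}\label{type}
Let $\tau$ be a type.
\begin{itemize}
\item[(i)] $\tau$ has a unique minimizer on $X$, called its centre.
\item[(ii)] If $y_k\wto w$ and $\limsup\tau(y_k)\le\tau(w)$, then $y_k\to w$.
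\end{itemize}
In particular (ii) applies to the functions $\norm{\cdot-b}$, $b\in X$.
\end{lem}

\begin{myproof}
Let $\delta$ be the modulus of convexity of $X$. If $\tau(x)<r$ and $\tau(y)<r$, then
\[
\tau\big((x+y)/2\big)\le r\big(1-\delta(\norm{x-y}/r)\big).
\]
We claim that $\limsup\tau(y_k)\le\tau(w)\le\liminf\tau((y_k+w)/2)$ implies $y_k\to w$. Suppose that $\norm{y_k-w}\ge\varepsilon>0$ for infinitely many $k$. Letting $r$ decrease to $\tau(w)$ in the inequality above gives $\tau(w)=0$. But then $\norm{y_k-w}\le\tau(y_k)+\tau(w)\to0$, a contradiction.

The claim gives (ii), because $\tau$ is weakly lower semicontinuous. Applied to a constant sequence it gives the uniqueness in (i). A minimizer exists since $\tau$ is coercive and $X$ is reflexive.
\end{myproof}

\begin{lem}\label{const}
Let $c$ be the centre of a type $\tau$, and take $C=X$ and $R\equiv c$. Whatever the test points, every orbit of Algorithm \ref{free} satisfies $\limsup\norm{x_n-x_0}\le\tau(x_0)$.
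\end{lem}

\begin{myproof}
Let $\tau$ be the type of $(z_m)$. If $y\ne c$ then $\tau(c)<\tau(y)$, so $G(y,c)$ contains most $z_m$. Also $G(c,c)=X$. Hence each $C_n$ contains most $z_m$, and $\dist(x_0,C_n)\le\tau(x_0)$.
\end{myproof}

In the rest of this section $1<p<\infty$ and $p\ne2$. As in Opial's example \cite{Opial}, we use a function with two values. Let $h_*$ be $1$-periodic, equal to $2^{1/(p-1)}$ on $[0,\frac13)$ and to $-1$ on $[\frac13,1)$. Its mean is not zero, so a suitable real multiple $h$ of $h_*$ satisfies
\begin{equation}\label{h}
\int_0^1|h|^{p-2}h=0,\qquad\int_0^1h\ne0,\qquad\gamma_0\defpar\norm{1-h}_{L_p(0,1)}<1.
\end{equation}

\subsection{The case $\ell_p$}

A weakly null type on $\ell_p$ satisfies $\tau(x)^p=\norm x^p+\tau(0)^p$, so $\ell_p$ has property (M). The shrinking projection method thus solves every problem in $\ell_p$, and the CQ algorithm does not. Convergence can however be very slow. In a Hilbert space, the mapping $R=0$ gives $x_n=2^{-n}x_0$. In $\ell_p$ we have the following.

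\begin{prop}\label{slow}
Let $C=X=\R^d$ with $\norm x^p=d^{-1}\sum_i|x_i|^p$, let $R=0$ and $x_0=(1,\dots,1)$. There is $c>0$, depending only on $p$, such that every exact orbit of Algorithm \ref{shrink} satisfies
\[
\norm{x_n}\ge c\quad\text{for all } n\le c\exp(cd^\beta),\qquad\beta\defpar\min\{1,2-2/p\}.
\]
\end{prop}

\begin{myproof}
The constants $c_j>0$ below depend only on $p$. Let $\xi$ be a random vector with independent coordinates distributed as $h$, and fix $\gamma\in(\gamma_0,1)$. By Markov's inequality, $\norm{\xi-x_0}\le\gamma$ with probability at least $c_0=1-(\gamma_0/\gamma)^p$.

Fix $y$ with $\norm{y-x_0}\le\gamma$, so that $1-\gamma\le\norm y\le2$. Note that $\norm\xi$ lies between two positive constants. If $\xi\notin G(y,0)$, uniform convexity and the gradient inequality give
\[
c_1\le\norm\xi^p-\norm{\xi-y/2}^p\le\frac p{2d}\sum_i|\xi_i|^{p-2}\xi_i\,y_i .
\]
The variables $|\xi_i|^{p-2}\xi_i$ are bounded and have mean zero, and $\sum y_i^2\le4d^{2-\beta}$. By Hoeffding's inequality, $\xi\notin G(y,0)$ has probability at most $\exp(-c_2d^\beta)$.

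Suppose that $\norm{x_k-x_0}\le\gamma$ for all $k<n$ and that $n<c_0\exp(c_2d^\beta)$. Then some value of $\xi$ lies in $C_n$ and within distance $\gamma$ of $x_0$. Hence $\norm{x_n-x_0}\le\gamma$ and $\norm{x_n}\ge1-\gamma$. The result follows by induction.
\end{myproof}

\subsection{The case $\ell_p\oplus_2\R$}

Here the weakly null types are given by $\tau(x,s)^2=(\norm x^p+\rho^p)^{2/p}+s^2$ with $\rho\ge0$, so Opial's property holds. For $\rho=1$ and $\norm x=1$ we have $\tau(x,0)^2=2^{2/p}\ne2=\tau(0,1)^2$, so (M) fails. Adding one scalar variable to $\ell_p$ in this way thus destroys the convergence of Algorithm \ref{shrink}, and Algorithm \ref{free} restores it.

\subsection{The case $L_p(0,1)$}

\begin{prop}
Let $C=X=L_p(0,1)$, $R=0$ and $x_0=1$. No orbit of Algorithm \ref{shrink} or of Algorithm \ref{free} has the fixed point $0$ as a weak cluster point.
\end{prop}

\begin{myproof}
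Let $\tau$ be the type of $z_m(t)=h(mt)$. By \eqref{h} and the Riemann--Lebesgue lemma for periodic functions, the norming functionals of the $z_m$ tend weakly to zero. Hence $\tau(y)\ge\tau(0)$ for all $y$, and $0$ is the centre of $\tau$. Lemma \ref{const} gives $\limsup\norm{x_n-x_0}\le\gamma_0<\norm{x_0}$. Algorithm \ref{shrink} is the case $y_n=x_n$.
\end{myproof}

This space is separable, so Algorithm \ref{multi} solves every problem in it.

\subsection{The case of a nonseparable $L_p$}

Let $X=L_p([0,1]^I)$, with $I$ uncountable and the product measure, and let $f(x)=\int x$. The elements of a separable subspace $Y$ all depend on one countable set of coordinates. Regard $h$ as a function of some other coordinate. By independence and \eqref{h}, the norming functional of $h$ vanishes on $Y$. Thus $\dist(h,Y)=\norm h$, although $f(h)\ne0$. Property (S) fails, and no evaluation method solves every problem in this space.

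\section{Proofs of Theorems \ref{main} and \ref{thseq}}
\label{secproof}

The convergence proofs all end with the following familiar argument.

\begin{lem}\label{end}
If $\limsup\norm{x_n-x_0}\le\dist(x_0,F)$ and every weak cluster point of $(x_n)$ is in $F$, then $x_n\to P_Fx_0$.
\end{lem}

\begin{myproof}
By weak lower semicontinuity of the norm, the only weak cluster point is $P_Fx_0$. Now apply Lemma \ref{type} (ii) to $\norm{\cdot-x_0}$.
\end{myproof}

For the counterexamples we need contractions with prescribed values in an arbitrary space. We let them take their values in a broken line.

\begin{lem}\label{ext}
Let $v_1,v_2,v_3\in C$ and put $t_1=0$, $t_2=\norm{v_1-v_2}$, $t_3=t_2+\norm{v_2-v_3}$. Let $A_1,A_2,A_3$ be nonempty subsets of $C$ with $t_j-t_i<\dist(A_i,A_j)$ for $i<j$. Then there is a strict contraction $R:C\to[v_1,v_2]\cup[v_2,v_3]$ equal to $v_i$ on $A_i$.
\end{lem}

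\begin{myproof}
The real function equal to $t_i$ on $A_i$ has a Lipschitz constant $\theta<1$. By McShane's formula and truncation, it extends to a $\theta$-Lipschitz function from $C$ to $[0,t_3]$. Compose it with the parametrization of the broken line by arc length.
\end{myproof}

We also use the fact that a continuous convex function on a reflexive space is Fr\'echet differentiable on a dense set \cite{Phelps}. Call a unit vector $b$ a \emph{Fr\'echet point} if the norm has a Fr\'echet derivative $f$ at $b$. Such points are dense in the unit sphere. They satisfy $\norm f=f(b)=1$ and
\begin{equation}\label{far}
0\le\norm{Lb+z}-L-f(z)\to0\quad\text{as } L\to+\infty,\text{ uniformly for bounded } z.
\end{equation}

\subsection{The shrinking projection method}

Equidistant sets and their weak closedness were studied in \cite{PK}. Once the sets $G(x,y)$ are known to be weakly sequentially closed, the next proof follows the Hilbert space pattern of \cite{TTK,BCW}.

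\begin{prop}\label{mconv}
If $X$ has property (M), then every set $G(x,y)$ is weakly sequentially closed, and Theorem \ref{thseq} (i) holds.
\end{prop}

\begin{myproof}
Let $z_m\in G(x,y)$ with $z_m\wto w$, and let $\tau$ be the type of $(z_m-w)$. Then $\tau(y-w)\le\tau(x-w)$. By (M), $\tau$ is a function of the norm. It is convex and has a unique minimizer, so it is a strictly increasing function of the norm. Hence $w\in G(x,y)$.

Consider an orbit and put $K=\bigcap_nC_n\supset F$. The numbers $\dist(x_0,C_n)$ increase to a limit $r\le\dist(x_0,F)$, and $\norm{x_n-x_0}\to r$. If a subsequence converges weakly to $w$, then $w\in K$ by the first part. Thus $\norm{w-x_0}\ge r$, and the subsequence converges strongly by Lemma \ref{type} (ii). So $(x_n)$ is relatively compact and $\dist(x_n,K)\to0$.

Since $K\subset G(x_n,R_nx_n)$, \eqref{g1} gives $\norm{x_n-R_nx_n}\le2\dist(x_n,K)\to0$. As $(R_n)$ is closed, the cluster points of $(x_n)$ are in $F$, and Lemma \ref{end} applies.
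\end{myproof}

For the converse we construct a sequence which has no convergent subsequence, is nearer to $x_0$ than the fixed point, and survives every cut the algorithm can make.

\begin{prop}\label{mfail}
Suppose that $X$ fails (M). There is a problem, with $R$ a strict contraction, such that every orbit of Algorithm \ref{shrink} satisfies $\inf_n\norm{x_n-Rx_n}>0$ and does not have the fixed point as a weak cluster point.
\end{prop}

\begin{myproof}
\emph{Step 1: choice of a cut.} After scaling, there is a sequence $e_m\wto0$ whose type $\tau$ is not constant on the unit sphere. We claim that there are unit vectors $a,b$ with
\[
\norm{a+b}<\tfrac14,\qquad\tau(b)<\tau(a).
\]
Otherwise $\tau(x)=\tau(-y)=\tau(y)$ for all unit vectors with $\norm{x-y}<\frac14$. As $X$ is infinite dimensional, its sphere is connected, and $\tau$ would be constant on it.

Both conditions are open, so we may take for $b$ a Fr\'echet point, with derivative $f$. Then $-1\le f(a)<-\frac34$. Put $G=G(a,b)$, fix $\kappa\in(0,\frac14)$ with $2\kappa<\tau(a)-\tau(b)$, and let
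\[
\Pi\defpar[a,b]+\R b,\qquad I\defpar\{z\in\Pi:f(z)=-\kappa\}.
\]
The set $I$ is the segment with end points $-\kappa b$ and $a-(f(a)+\kappa)b$. Both end points are within distance $1$ of $a$ and within distance $\frac32$ of $b$. Hence
\begin{equation}\label{I}
\norm{z-a}\le1<f(b-z)\le\norm{z-b}\le\tfrac32\qquad(z\in I).
\end{equation}
In particular $\dist(I,G)>0$.

\emph{Step 2: an extremal sequence.} Let $X_0$ be the closed span of $a$, $b$ and the $e_m$. Call a sequence $(z_m)$ in $G\cap X_0$ \emph{admissible} if it converges weakly to some $w\in I$, and call $\limsup\norm{z_m-w}$ its \emph{radius}. By the choice of $\kappa$, a subsequence of $(e_m-\kappa b)$ is admissible. Let $\rho\ge\dist(I,G)>0$ be the infimum of the radii.

This infimum is attained. Indeed, take admissible sequences with radii $\rho_k\to\rho$ and weak limits $w_k$. Since $I$ is compact we may assume $w_k\to w\in I$. Let $(g_i)$ be dense in $X_0^*$. From the $k$-th sequence choose a term $z_k$ with $\norm{z_k-w_k}\le\rho_k+1/k$ and $|g_i(z_k-w_k)|\le1/k$ for $i\le k$. Then $(z_k)$ is admissible, with weak limit $w$ and radius $\rho$. We fix this sequence and denote its type by $\sigma$.

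\emph{Step 3: the set which will contain the orbit.} For $N\ge1$ let $Z_N$ be the closed convex hull of $\{z_m:m\ge N\}$, and put
\[
K_N\defpar\co([a,b]\cup Z_N)+\R b,\qquad S_N\defpar\{y\in K_N\cap G: f(y)\le-\kappa+1/N\}.
\]
The set $\co([a,b]\cup Z_N)$ is weakly compact, so $K_N$ is closed and convex. The sets $S_N$ are nonempty and decrease with $N$. They are also bounded. Indeed, write $y\in S_1$ as $v+\beta b$ with $v$ in the bounded set $\co([a,b]\cup Z_1)$. The bound on $f(y)$ bounds $\beta$ from above. As $\beta\to-\infty$, \eqref{far} shows that $\norm{y-a}-\norm{y-b}$ tends to $f(a-b)<0$ uniformly in $v$. So $y\in G$ bounds $\beta$ from below.

We claim that
\begin{equation}\label{weak}
y_N\in S_N\text{ for all } N\quad\Longrightarrow\quad y_N\wto w.
\end{equation}
Write $y_N=(1-\lambda_N)u_N+\lambda_Nv_N+\beta_Nb$ with $\lambda_N\in[0,1]$, $u_N\in[a,b]$ and $v_N\in Z_N$. We have $v_N\wto w$ and $\limsup\norm{v_N-w}\le\rho$. Every subsequence has a further one along which $(\lambda_N,u_N,\beta_N)$ tends to some $(\lambda,u,\beta)$. Along it,
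\[
y_N\wto y\defpar(1-\lambda)u+\lambda w+\beta b\in\Pi,\qquad f(y)\le-\kappa,\qquad\limsup\norm{y_N-y}\le\lambda\rho.
\]
Let $s=(1+\kappa)/(1-f(y))\in(0,1]$. Since $G$ is star-shaped about $b$, the points $b+s(y_N-b)$ form an admissible sequence, of radius at most $s\lambda\rho$. The minimality of $\rho$ forces $s=\lambda=1$. So $y=w+\beta b$ and $f(y)=-\kappa=f(w)$, whence $y=w$. This proves \eqref{weak}.

Since $w\notin G$, no subsequence in \eqref{weak} converges strongly. Apply Lemma \ref{type} (ii) to $\sigma$ and to $\norm{\cdot-b}$. Together with \eqref{weak}, it shows that for $N$ large enough
\begin{equation}\label{SN}
\dist(b,S_N)>\norm{w-b},\qquad\sigma(y)>\sigma(w)\ \text{ and }\ f(y)\ge-\tfrac12\quad\text{for all } y\in S_N.
\end{equation}
Fix such an $N$, and put $C=K_N$, $S=S_N$ and $\eta=1/(2N)$.

\emph{Step 4: the problem.} By \eqref{far} there is $L\ge2$ such that
\begin{equation}\label{L}
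\norm{Lb\pm(z_m-a)}\le L\pm f(z_m-a)+\eta\quad\text{for all } m.
\end{equation}
Let $x_0=a-Lb$ and $x'=a+Lb$. Both points are in $C$. We apply Lemma \ref{ext} to the points $x',b,w$ and the sets $\{x_0\}$, $\{a,b\}$, $S$.

Since $x'-b=(a+b)+(L-2)b$, \eqref{I} gives $\norm{x'-b}+\norm{b-w}\le L-\frac14$. On the other hand $\norm{y-x_0}\ge L+f(y-a)\ge L$ for $y\in\{a,b\}\cup S$. Finally $\dist(\{a,b\},S)=\dist(b,S)>\norm{b-w}$, because $S\subset G$. The lemma gives a strict contraction $R:C\to C$ with
\[
Rx_0=x',\qquad Ra=Rb=b,\qquad Ry=w\quad(y\in S).
\]
Its fixed point is $b$.

\emph{Step 5: the orbits.} Dilating a problem amounts to dividing the tolerances by the same factor. We may therefore assume that $\varepsilon_n\le\eta$ for all $n$. Every orbit has $x_1=a$ and $C_2=C\cap G(x_0,x')\cap G$. As $f(z_m-a)\to-\kappa-f(a)>\frac12\ge\eta$, \eqref{L} gives $\norm{z_m-x'}\le L\le\norm{z_m-x_0}$ for large $m$. So $C_2$ contains most $z_m$.

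Suppose that $n\ge2$ and that $C_n$ contains most $z_m$. By \eqref{L},
\[
L+f(x_n-a)\le\norm{x_n-x_0}\le\sigma(x_0)+\eta\le L+f(w-a)+2\eta.
\]
Thus $x_n\in S$ and $Rx_n=w$. Since $\sigma(w)<\sigma(x_n)$ by \eqref{SN}, the set $C_{n+1}=C_n\cap G(x_n,w)$ again contains most $z_m$.

By induction $x_n\in S$ for all $n\ge2$. For these $n$ we get $\norm{x_n-Rx_n}\ge\dist(w,G)>0$ and $f(x_n)\le1-\kappa=f(b)-\kappa$, and the proposition follows.
\end{myproof}

\subsection{The CQ algorithm}

In this subsection $X$ is smooth and is not a Hilbert space. We need a local form of a classical characterization of inner products by orthogonality relations (see \cite{Amir}).

\begin{lem}\label{orth}
There are $b,h\in X$ with $\norm b=1$, $\norm h\le\frac12$, $\langle Jb,h\rangle=0$ and $\norm{h-b}<\norm{h+b}$.
\end{lem}

\begin{myproof}
Otherwise $\norm{m+h}=\norm{m-h}$ whenever $\langle Jm,h\rangle=0$ and $\norm h\le\norm m/2$. Let $x\ne y$ be unit vectors with $\norm{x-y}<\frac14$. Let $m$ be the point of least norm of $[x,y]$, which is not an end point, and let $h=x-m$. Then $\langle Jm,h\rangle=0$, so $\norm{m+th}=\norm{m-th}$ for $|t|\le\frac32$. A line meets the unit sphere at most twice, hence $m-h=y$. Differentiating at $t=1$ gives $\langle Jx,x-y\rangle=\langle Jy,y-x\rangle$, that is,
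\[
\langle Jx,y\rangle=\langle Jy,x\rangle.
\]
By homogeneity, every nonzero point has a neighbourhood $U$ such that this identity holds on $U\times U$. Since $U$ spans $X$, for each $z\in X$ the function $x\mapsto\langle Jx,z\rangle$ agrees on $U$ with a linear functional. As $\dim X\ge2$, the set $X\setminus\{0\}$ is connected, so this function is linear. Then $\norm x^2=\langle Jx,x\rangle$ is a quadratic form, a contradiction.
\end{myproof}

\begin{prop}\label{cqfail}
There is a problem, with $C$ two-dimensional and $R$ a strict contraction, for which no orbit of Algorithm \ref{cq} converges to the fixed point.
\end{prop}

\begin{myproof}
\emph{Step 1: a plane configuration.} Take $b,h$ from Lemma \ref{orth}, put $f=Jb$, and work in the plane spanned by $b$ and $h$. For small $\kappa>0$, the point $q_0=h-\kappa b$ satisfies
\[
\norm{q_0}<\tfrac34,\qquad f(q_0)<0,\qquad\norm{q_0-b}<\norm{q_0+b}.
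\]
Choose $L\ge3$ with $\norm{q_0+Lb}<L$. Let $x_0=-Lb$, and let $B$ be the closed disc with centre $x_0$ and radius $L$. By strict convexity, $f<0$ on $B\setminus\{0\}$.

For $0\le t\le1$ let $\Sigma_t$ be the union of the rays from $x_0$ through the points of $[0,tq_0]$. It is a closed convex sector containing $0$ and $b$. For $z\in\Sigma_1\setminus\{x_0\}$ let $t(z)$ be the least $t$ with $z\in\Sigma_t$. This function is continuous. Choose a unit vector $a$ near $-b$, strictly on the same side of $\R b$ as $q_0$, such that
\[
\norm{a+b}<\tfrac14,\qquad a\in\Sigma_1,\qquad q_0\in G\defpar G(a,b).
\]
Then $t(a)>0$, $f(a)<0$, $\norm{a-x_0}\le L$ and $0\in G$. We claim that
\begin{equation}\label{sector}
\Sigma_{t(a)}\cap G\cap B=\{0\}.
\end{equation}
Let $z\in\Sigma_{t(a)}\cap B$, $z\ne0$, and write $z=(1-r)x_0+r\alpha a$ with $r\ge0$ and $0\le\alpha\le1$. If $r\ge1$, then
\[
\norm{z-\alpha a}=\norm{z-x_0}-\norm{\alpha a-x_0}\le\alpha,
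\]
so that $\norm{z-a}\le1<f(b-z)$. If $r<1$, then
\[
\norm{z-a}\le(1-r)L+r<(1-r)L+1\le f(b-z).
\]
In both cases $z\notin G$, which proves \eqref{sector}.

\emph{Step 2: a second nearest point.} By \eqref{sector}, the set $A=(\Sigma_1\cap G\cap B)\setminus\{0\}$ is compact and does not contain $x_0$. It contains $q_0$. Let $q$ be any minimizer of $t(\cdot)$ on $A$, so that $t(q)>t(a)$. For $0<s<1$ put $q_s=q+s(b-q)$. Then $q_s\in G$ and $0<t(q_s)<t(q)$, hence $q_s\notin B$. Letting $s\to0$ we get $\norm{q-x_0}=L$.

The points $q$ and $v=t(q)q_0$ lie on the same ray from $x_0$. Therefore $\norm{q-v}=|L-\norm{v-x_0}|\le\norm v$, and $\norm q<\frac32$. Let $x'=2a-x_0$. Since $x'-b=2(a+b)+(L-3)b$, we obtain
\begin{equation}\label{len}
\norm{x'-b}<L-\tfrac52,\qquad\norm{q_s-b}\le\norm{q-b}<\tfrac52.
\end{equation}

\emph{Step 3: the problem.} Let $s$ be so small that $t(q_s)\ge t(a)$, and put $C=\Sigma_{t(q_s)}$. This set contains $x_0,a,x',b,q_s$, and $C\cap G\cap B=\{0\}$. We have $\norm{a-x_0}\ge L-1$ and $\norm{q_s-x_0}>L$, and $\norm{q_s-b}<\norm{q_s-a}$ by \eqref{g2}. In view of \eqref{len}, Lemma \ref{ext} gives a strict contraction $R:C\to[x',b]\cup[b,q_s]$ with
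\[
Rx_0=x',\qquad Ra=b,\qquad Rq_s=q_s.
\]

\emph{Step 4: the orbits.} We have $D_0=C$, so $x_1=a$. Next, $0\in D_1$. Otherwise the unit functional $g$ which norms $a+Lb$ would have $g(a)>0$, hence $g(b)<\frac14$. This would give $L-1\le\norm{a+Lb}=g(a+b)+(L-1)g(b)<L/4$, which is false. Since $C\cap G\cap B=\{0\}$, it follows that $x_2=0$.

The broken line $[x',b]\cup[b,q]$ meets $\R b$ only at $b$. So there is $c>0$ such that $\norm{R0}\ge2c$ for all small $s$. If $x_3$ exists, then $f(x_3)\ge0$ because $x_3\in D_2$, and $\norm{x_3}\ge c$ by \eqref{g1}. These two inequalities define a closed subset of the plane which does not meet $B$. Hence $\norm{x_3-x_0}\ge L+\gamma$, where $\gamma>0$ does not depend on $s$.

Now fix $s$ so small that $\norm{q_s-x_0}<L+\gamma$. Since $x_{n+1}\in D_n$, the numbers $\norm{x_n-x_0}$ are nondecreasing. So every orbit either stops or remains bounded away from the fixed point $q_s$.
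\end{myproof}

\begin{prop}\label{cohfail}
Theorem \ref{thseq} (ii) holds.
\end{prop}

\begin{myproof}
Keep the notation of Steps 1 and 2 above, and take $C=\Sigma_{t(q)}$. For $v\in C\setminus\{b\}$, the mapping
\[
S_vx\defpar b+\min\{1,\norm{x-b}/\norm{v-b}\}\,(v-b)
\]
is nonexpansive, with fixed point set $[b,v]$. Let $R_0=S_{x'}$ and $R_1\equiv b$, and let $R_{2k}=S_0$ and $R_{2k+1}=S_q$ for $k\ge1$. Then $F=\{b\}$. If $z_{n+1}-z_n\to0$ and $z_n-R_nz_n\to0$, every cluster point of $(z_n)$ lies in $[b,0]\cap[b,q]=\{b\}$. As $C$ is two-dimensional, $(R_n)$ is coherent.

We have $R_0x_0=x'$, $x_1=a$ and $C_2=C\cap G(x_0,x')\cap G$. By \eqref{len}, $C_2$ contains $0$ and $q$. Step 2 shows that all minimizers of $t(\cdot)$ on $A$ are at distance $L$ from $x_0$, so $\dist(x_0,C_2)=L$. Therefore $x_0,a,0,q,0,q,\dots$ is an exact orbit, with $C_n=C_2$ for $n\ge2$.
\end{myproof}

\subsection{Freely placed cuts}

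List the finitely supported rational probability vectors as $(\lambda^n)_{n\ge0}$, with repetitions allowed, in such a way that $\lambda^n$ is supported in $\{0,\dots,n\}$.

\begin{prop}\label{opial}
If $X$ has Opial's property, then Algorithm \ref{free} with $y_n=\sum_k\lambda^n_kx_k$ solves every problem. Otherwise there is a problem with $R$ constant for which, whatever the test points, no orbit has the fixed point as a weak cluster point.
\end{prop}

\begin{myproof}
Assume Opial's property. Since $F\subset C_n$, we have $\limsup\norm{x_n-x_0}\le\dist(x_0,F)$. Let a subsequence of $(x_n)$ converge weakly to $w$, and let $\sigma$ be its type. We have $x_n\in G(y_j,Ry_j)$ for $n>j$, so $\sigma(Ry_j)\le\sigma(y_j)$ for every $j$. By Mazur's theorem $w$ is in the norm closure of the $y_j$, and therefore $\sigma(Rw)\le\sigma(w)$. Opial's property gives $Rw=w$, and Lemma \ref{end} applies.

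If Opial's property fails, some weakly null type $\tau$ has a centre $c\ne0$. Choose a Fr\'echet point $b$ so close to $c/\norm c$ that its derivative satisfies $f(c)>0$. By \eqref{far}, $\tau(-Lb)-L\to0$ as $L\to\infty$, while $\norm{c+Lb}\ge L+f(c)$. So $x_0=-Lb$ satisfies $\tau(x_0)<\norm{c-x_0}$ for large $L$. Lemma \ref{const} completes the proof.
\end{myproof}

\subsection{Evaluation methods}

\begin{prop}\label{multiconv}
If $\bar x=P_Fx_0$ is in the closure of $\{v_i:i\ge0\}$, then Algorithm \ref{multi} converges strongly to $\bar x$.
\end{prop}

\begin{myproof}
Since $\norm{T^nv_i-\bar x}\le\norm{v_i-\bar x}$, the minimum in Algorithm \ref{multi} is at most
\[
\dist(x_0,F)+\min_{i\le n}\norm{v_i-\bar x}.
\]
Hence $\limsup\norm{x_n-x_0}\le\dist(x_0,F)$, and there is $r>0$ with $\norm{v_{i_n}-\bar x}\le r$ for all $n$.

We now use Krasnosel'ski\u\i's argument. Suppose that $\norm{x_n-Rx_n}\ge\varepsilon>0$, and put $u_k=T^kv_{i_n}$. The numbers $\norm{u_k-Ru_k}=2\norm{u_k-u_{k+1}}$ are nonincreasing, so they are at least $\varepsilon$ for $k\le n$. Uniform convexity gives $\norm{u_{k+1}-\bar x}\le(1-\delta(\varepsilon/r))\norm{u_k-\bar x}$ for these $k$. Therefore
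\[
\varepsilon\le2\norm{x_n-\bar x}\le2r\big(1-\delta(\varepsilon/r)\big)^n,
\]
which is impossible for large $n$. Thus $x_n-Rx_n\to0$, and we conclude by the demiclosedness principle and Lemma \ref{end}.
\end{myproof}

\begin{prop}\label{propS}
Some evaluation method solves every problem if and only if $X$ has property (S).
\end{prop}

\begin{myproof}
Assume (S). Consider the convex $1$-Lipschitz functions $\varphi_1=\norm{\cdot-x_0}$ and $\varphi_2=\dist(\cdot,C)$. For each $y\in X$ and $j=1,2$, choose a subgradient $g_{j,y}$ of $\varphi_j$ at $y$ and a dense sequence in $Y_{g_{j,y}}$. These choices do not involve $R$.

Let $D$ be the smallest vector space over the rationals which contains $x_0$ and which contains, with each $y$, the points $P_Cy$ and $RP_Cy$ and the two chosen sequences. It is generated from $x_0$ by countably many operations, each of which needs at most one value of $R$. An evaluation method can therefore list $P_C(D)$ term by term as a sequence $(v_i)$, and run Algorithm \ref{multi} with it. By Proposition \ref{multiconv}, it is enough to show that $\bar x=P_Fx_0$ is in the closure of $P_C(D)$.

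Let $Y$ be the closure of $D$, let $w=P_Y\bar x$ and $h=\bar x-w$. Then $\dist(h,Y)=\norm h$. For $y\in D$ we have $Y_{g_{j,y}}\subset Y$, so $g_{j,y}(h)=0$ and
\[
\varphi_j(\bar x)\ge\varphi_j(y)+g_{j,y}(w-y)\ge\varphi_j(y)-\norm{w-y}.
\]
Letting $y\to w$ in $D$ gives $\varphi_j(w)\le\varphi_j(\bar x)$. Thus $w\in C$ and $\norm{w-x_0}\le\norm{\bar x-x_0}$. Moreover $P_Cy\to w$ as $y\to w$, so $w$ is in the closure of $P_C(D)$ and $Rw\in Y$. Since $\norm{Rw-\bar x}\le\norm{w-\bar x}$, the uniqueness of $P_Y\bar x$ gives $Rw=w$. The uniqueness of $P_Fx_0$ then gives $w=\bar x$, as required.

Now suppose that (S) fails. We use the usual device of two problems which a method cannot tell apart. Let $\Gamma$ be the set of those $f\in X^*$ for which a subspace $Y_f$ exists. Any larger separable closed subspace can replace $Y_f$, so $\Gamma$ is a closed subspace of $X^*$. It is proper, and by reflexivity it annihilates a unit vector $x$. Choose a Fr\'echet point $x_0$ with $\norm{x_0-x}<1$. Its derivative $f$ has $f(x)>0$, so $f\notin\Gamma$.

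Run a given method on the problem $(X,0,x_0)$, and let $Y$ be the closed span of its test points. Since $f\notin\Gamma$, there is a unit vector $h$ with $\dist(h,Y)=1$ and $f(h)\ne0$. By the Hahn--Banach theorem there is $g\in X^*$ which vanishes on $Y$, with $\norm g=g(h)=1$. The mapping $R'z=g(z)h$ is nonexpansive, and $\Fix(R')=\R h$. It vanishes at all the test points, so the method gives the same outputs for $(X,R',x_0)$ as for $(X,0,x_0)$. But $P_{\R h}x_0\ne0$, because $f(h)\ne0$. The outputs cannot converge to the nearest fixed point in both problems.
\end{myproof}

\end{document}
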